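# The Best Plug-in Estimators of Pianka's and MacArthur–Levins Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately Pianka's overlapping measure can be estimated by the plug-in principle when arbitrary density estimators, one from each sample, are allowed. The optimal risk over a Sobolev ball of order $s$ in dimension $d$ is found with its exact constant, for all pairs of densities if $s<d/2$ and for nearly equal pairs otherwise. It is attained by an explicit kernel that differs from Pinsker's. The constant can be attained without knowing the radius of the ball when $s<d/2$, and cannot be when $s>d/2$. Exact local risks are also obtained. At two different densities the rate changes, and the constant involves Matusita's measure. Finally, the plug-in principle is shown to lose no rate for one MacArthur–Levins coefficient, and to inherit Pianka's risk when both are required.

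## 1. Introduction

Ecologists and other applied researchers often summarize the similarity of two populations by one number computed from their densities. Two classical choices are Pianka's measure [2], which is the cosine of the angle between the densities, and the MacArthur–Levins measure [3]. They are commonly estimated by the plug-in principle: each density is estimated from its own sample and substituted into the formula.

Alodat, Alodat and Omari [1] studied this procedure for kernel estimators. They noted that their conditions exclude the bandwidth that is optimal for the densities themselves. This suggests a question that, to our knowledge, has not been asked. *Among all density estimators, which should be plugged in, and how accurate is the result?*

The integrals that form these measures are well understood separately. For $\int f^2$, the optimal rate $n^{-1/2}+n^{-4s/(4s+d)}$ goes back to Bickel and Ritov [4], and it is attained by $U$-statistics [5, 6]. Two-sample versions were treated in [7, 8]. A ratio of such statistics, however, need not be the cosine of two density estimates. Bickel and Ritov [9] studied rate-optimal estimators that can be plugged into one-sample functionals. McGrath and Mukherjee [10] found the best tuning, at the level of rates, when wavelet projections are plugged into a bilinear functional. Exact constants are known for estimating the function itself [11], and there they can be attained adaptively [12].

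In this paper we optimize over all measurable density estimators and obtain exact constants. For $s<d/2$, the smallest maximal mean absolute error of a plug-in estimator of Pianka's measure over a ball of radius $L$ is asymptotic to
$$
L^{\frac{2d}{2s+d}}\Big(\frac{2s\,\omega_d}{(2s+d)\,n}\Big)^{\frac{2s}{2s+d}},
$$
where $\omega_d$ is the volume of the unit ball. The optimal kernel has Fourier transform $(1-|t|^{2s})_+^{1/2}$.

The lower bound rests on one observation. Two independent random unit vectors with expected inner product $\rho$ have variances whose geometric mean is at most $1-\rho$. We convert this limit on variance into bias with the Cramér–Rao inequality, in the spirit of Derumigny and Schmidt-Hieber [14]. Gaussian least favourable priors come from Pinsker [11]. Testing separately computed statistics on correlated inputs is familiar from Witsenhausen [15] and Hadar et al. [16].

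Section 2 fixes the notation, and Section 3 gives the estimators and assumptions. Section 4 collects standard tools. Pianka's measure is treated in Section 5 and the MacArthur–Levins measure in Section 6.

## 2. Definitions and notations

We work on the torus $[0,1)^d$, with real $L_2$ inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The two measures are
$$
\rho(f,g):=\frac{\langle f,g\rangle}{\|f\|\|g\|},\qquad \Delta(f,g):=\frac{\langle f,g\rangle}{\|f\|^2}.
$$
Any function with integral one has norm at least one. We write $c_k(f)$, $k\in\mathbb Z^d$, for Fourier coefficients. For $s>0$ put
$$
|f|_s^2:=\sum_k|k|^{2s}|c_k(f)|^2,\qquad \kappa:=\int_{\mathbb R^d}(1-|t|^{2s})_+\,dt=\frac{2s\,\omega_d}{2s+d}.
$$

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from $f$ and $g$. A *plug-in estimator* is $\rho(\hat f,\hat g)$, where $\hat f$ is a measurable function of the first sample, $\hat g$ is one of the second, and both take values in $L_2\setminus\{0\}$. The two rules may differ, and nothing else is required of them. For a set $\mathcal P$ of pairs of densities, define
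$$
\mathcal R_n(\mathcal P):=\inf_{\hat f,\hat g}\ \sup_{(f,g)\in\mathcal P}\mathbb E\,|\rho(\hat f,\hat g)-\rho(f,g)|.
$$

A *filter* is a finitely supported even sequence $\mu:\mathbb Z^d\to[0,1]$ with $\mu_0=1$. Sequences act on functions as Fourier multipliers. We set
$$
H_\mu(x):=\sum_k\mu_ke^{2\pi ik\cdot x},\quad V_\mu:=\frac1n\sum_k\mu_k,\quad B_\mu(f,g):=\langle f,(1-\mu)g\rangle .
$$
The letters $c,C$ denote positive constants that do not depend on $n$, on the estimators, or on the pair $(f,g)$ in the class considered. The $o(\cdot)$ terms are uniform in the same sense.

## 3. Kernel estimators and assumptions

**Assumption 3.1 (Populations).** Fix $L>0$ and $0<c_*<1<C_*$. Both densities belong to the class $\mathcal F=\mathcal F(L)$ of densities with $c_*\le f\le C_*$ and $|f|_s\le L$.

The kernel estimator with filter $\lambda$ is $f_{n,\lambda}:=n^{-1}\sum_iH_\lambda(\cdot-X_i)$, and $g_{n,\lambda}$ is defined likewise. For a bandwidth $1/J$ we use
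$$
\lambda^J_k:=\big(1-|k/J|^{2s}\big)_+^{1/2}. \tag{1}
$$
We write $f_{n,J},g_{n,J}$ for these estimators, and $V_J,B_J$ for the quantities attached to the filter $(\lambda^J)^2$. Then $B_J(f,f)\le L^2J^{-2s}$, and $V_J\sim\kappa J^d/n$ as $J\to\infty$. The two expressions agree at $J_n:=(nL^2/\kappa)^{1/(2s+d)}$, where they equal
$$
r_n=r_n(L):=L^{\frac{2d}{2s+d}}(\kappa/n)^{\frac{2s}{2s+d}}.
$$

**Assumption 3.2 (Range of overlaps).** The sequence $\delta_n$ satisfies $\delta_n/r_n\to\infty$ and $\delta_n/(nr_n^2)\to0$. We put
$$
\mathcal P_n=\mathcal P_n(L):=\{(f,g)\in\mathcal F^2:\ 1-\rho(f,g)\le\delta_n\}.
$$

Such sequences exist for every $s$. If $s<d/2$, we may take $\delta_n=1$, so that $\mathcal P_n=\mathcal F^2$. For larger $s$, the restriction removes the pairs at which the ordinary sampling error, of order $\sqrt{(1-\rho)/n}$, is not negligible.

**Assumption 3.3 (Centres of neighbourhoods).** The densities $f_0,g_0$ are continuous, take values in $(c_*,C_*)$, and satisfy $|f_0|_s,|g_0|_s<L$.

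For such a pair, put
$$
F:=\|f_0\|,\quad G:=\|g_0\|,\quad \rho_0:=\rho(f_0,g_0),\quad M:=\int\sqrt{f_0g_0},
$$
$$
L_1:=(L^2-|f_0|_s^2)^{1/2},\qquad L_2:=(L^2-|g_0|_s^2)^{1/2}.
$$
Here $M$ is Matusita's measure. Let $\mathcal N_\varepsilon$ consist of the pairs in $\mathcal F^2$ with $\|f-f_0\|_\infty,\|g-g_0\|_\infty\le\varepsilon$. Define $J_n^0$ and $b_n$ by
$$
b_n=\frac{L_1L_2}{FG}\,(J_n^0)^{-2s},\qquad \frac{\kappa M\,(J_n^0)^d}{nFG}=1-\rho_0+b_n. \tag{2}
$$
For $f_0=g_0=1$, this gives $J_n^0=J_n$ and $b_n=r_n$.

**Remark 3.1.** We do not use the limit theorems of [1], whose normalization is in fact degenerate. Under the assumptions there, $\mathbb E\|f_n-f\|^2=O(h_n+1/(nh_n))$, while $\langle f_n-f,g\rangle$ has mean $O(h_n)$ and variance $O(1/n)$. Both plug-in errors are therefore $O_P(n^{-1/2}+h_n+1/(nh_n))$. This is $o_P((nh_n)^{-1/2})$, because $nh_n^3\to0$ and $nh_n\to\infty$.

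## 4. Auxiliary results

The first two statements are classical.

**Theorem 4.1** (see [17]). *Let $\xi,\xi'$ be independent standard Gaussian vectors in a Euclidean space, and put $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$. For Lipschitz functions $u,v$,*
$$
\operatorname{Cov}(u(\xi),v(\xi))=\int_0^1\mathbb E\,\nabla u(\xi)\cdot\nabla v(\xi_t)\,dt .
$$
*In particular, $\operatorname{Var}u(\xi)\le\mathbb E|\nabla u(\xi)|^2$. Also, $\mathbb P(u(\xi)>\mathbb Eu(\xi)+x)\le\exp\{-x^2/(2\operatorname{Lip}(u)^2)\}$ for $x>0$.*

**Theorem 4.2** ([18, Ch. 6], [19, Ch. V]).

(i) *If $e_j$ are distinct elements of the real trigonometric basis of degree at most $J\ge2$, and $\xi_j$ are independent standard normal variables, then $\mathbb E\|\sum a_j\xi_je_j\|_\infty\le C(\log J\sum a_j^2)^{1/2}$.*

(ii) *For $p<\infty$ and any integer $N\ge1$, every finite sum $z=\sum_j a_j\cos(2\pi3^jNx_1)$ satisfies $\|z\|_{L_p}\le C_p\|z\|$.*

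Put $\nu_f(z):=n^{-1}\sum_i z(X_i)-\langle f,z\rangle$, and define $\nu_g$ likewise. Thus $\mathbb E\nu_f(z)^2\le C_*\|z\|^2/n$. Let
$$
S_\mu:=\frac1{n^2}\sum_{i,j}H_\mu(X_i-Y_j),\qquad U_\mu:=\frac1{n(n-1)}\sum_{i\ne j}H_\mu(X_i-X_j).
$$
Note that $\langle f_{n,\lambda},g_{n,\lambda'}\rangle=S_{\lambda\lambda'}$. The next lemma is the usual $U$-statistic calculation [5, 6].

**Lemma 4.1.** *Let $f,g\in\mathcal F$ and $\mu=\lambda^2$.*

(i) *Up to remainders with second moments at most $C\{B_\mu(f,f)+B_\mu(g,g)+V_\mu\}/n$,*
$$
\begin{aligned}
S_\mu&=\langle f,g\rangle-B_\mu(f,g)+\nu_f(g)+\nu_g(f),\\
U_\mu&=\|f\|^2-B_\mu(f,f)+2\nu_f(f),\\
\|f_{n,\lambda}\|^2&=\|f\|^2+V_\mu-B_\mu(f,f)+2\nu_f(f).
\end{aligned}
$$

(ii) *For a fixed bounded function $w$, the variable $W=\|w(f_{n,\lambda}-\lambda f)\|^2$ satisfies*
$$
\mathbb EW\le\frac1n\iint w^2(x)H_\lambda^2(x-y)f(y)\,dx\,dy,\qquad \operatorname{Var}W\le C\,\frac{V_\mu+V_\mu^2}{n}.
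$$

*Proof.* (i) In Hoeffding's decomposition, the degenerate parts have second moments at most $C\|H_\mu\|^2/n^2\le CV_\mu/n$. The linear parts have the form $\nu_f(\mu g)$. Replacing $\mu g$ by $g$ costs a second moment of at most $C_*B_\mu(g,g)/n$. Finally, $\|f_{n,\lambda}\|^2=V_\mu+U_\mu-U_\mu/n$, and $\mathbb E(U_\mu/n)^2\le CV_\mu/n$ because $V_\mu\ge1/n$.

(ii) Write $W=n^{-2}\sum_{i,j}\langle Z_i,Z_j\rangle$, where $Z_i=w(H_\lambda(\cdot-X_i)-\lambda f)$ are independent and centred. This gives the bound on the mean. We have $\|Z_i\|^2\le CnV_\mu$ and $\mathbb E\langle Z_i,z\rangle^2\le C\|z\|^2$. So the diagonal terms contribute a variance of at most $CV_\mu^2/n$, and the others at most $CV_\mu/n$. ∎

Let $\psi(t)=t_1(t_2t_3)^{-1/2}$. Suppose that $t=(\langle f,g\rangle,\|f\|^2,\|g\|^2)+z$ with $t_2,t_3\ge1/2$, and write $\rho=\rho(f,g)$. Since $\psi$ is linear in $t_1$, Taylor's formula gives $|\psi(t)-\rho|\le C|z|$ and
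$$
\psi(t)=\rho+\frac{z_1}{\|f\|\|g\|}-\frac\rho2\Big(\frac{z_2}{\|f\|^2}+\frac{z_3}{\|g\|^2}\Big)+O(|z|^2). \tag{3}
$$
The $\nu$-terms of Lemma 4.1 enter the linear part of (3) as
$$
\frac1{\|f\|}\nu_f\Big(\frac g{\|g\|}-\rho\frac f{\|f\|}\Big)+\frac1{\|g\|}\nu_g\Big(\frac f{\|f\|}-\rho\frac g{\|g\|}\Big), \tag{4}
$$
whose second moment is at most $C(1-\rho)/n$.

Let $\pi$ be the indicator of $\{|k|\le n^{2/(4s+d)}\}$. Put $N_f:=\max(U_\pi,1/2)$, and define $N_g$ likewise. Lemma 4.1 gives
$$
\mathbb E(N_f-\|f\|^2)^2+\mathbb E(S_\pi-\langle f,g\rangle)^2\le C\gamma_n^2,\qquad \gamma_n:=n^{-1/2}+n^{-\frac{4s}{4s+d}}. \tag{5}
$$
Our benchmark is $\check\rho:=S_\pi/\sqrt{N_fN_g}$. Since $|N_f-U_\pi|\le2(U_\pi-\|f\|^2)^2$, it follows from (3) and (4) that
$$
\mathbb E|\check\rho-\rho|\le C\Big(\sqrt{(1-\rho)/n}+n^{-\frac{4s}{4s+d}}\Big). \tag{6}
$$

## 5. Lemmas and main results

We begin with an upper bound for kernel estimators.

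**Lemma 5.1.** *Let $f,g\in\mathcal F$ and $\mu=\lambda^2$. Suppose that $B_\mu(f,f),B_\mu(g,g)\le\beta$ and $V_\mu+\beta\le1$. Then*
$$
\begin{aligned}
\mathbb E|\rho(f_{n,\lambda},g_{n,\lambda})-\rho|\le{}&\frac{\|f\|^{-2}+\|g\|^{-2}}2\,\big(\beta+|V_\mu-\beta|\big)\\
&+C\Big(\sqrt{\frac{1-\rho+V_\mu+\beta}n}+(V_\mu+\beta)^2\Big).
\end{aligned}
$$

*Proof.* Insert Lemma 4.1(i) into (3). The random terms and the quadratic remainder give the second line, by (4). The deterministic linear term is
$$
-\frac{B_\mu(f,g)}{\|f\|\|g\|}-\frac\rho2\Big(\frac{V_\mu-B_\mu(f,f)}{\|f\|^2}+\frac{V_\mu-B_\mu(g,g)}{\|g\|^2}\Big).
$$
The form $B_\mu$ is positive semidefinite, so the first fraction is at most $\frac12\{B_\mu(f,f)/\|f\|^2+B_\mu(g,g)/\|g\|^2\}$ in absolute value. Also, $|V_\mu-B_\mu(f,f)|\le\beta-B_\mu(f,f)+|V_\mu-\beta|$, and likewise for $g$. Adding these bounds and using $0\le\rho\le1$ gives the first line. ∎

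We next construct a prior around a pair satisfying Assumption 3.3. Fix a small $\eta>0$, and let $J$ grow like a positive power of $n$. Choose:

- a positive trigonometric polynomial $\alpha$ with $1-\eta\le\alpha^2/\sqrt{f_0g_0}\le1$;
- a continuous even function $\chi:\mathbb R^d\to[0,1]$, supported in $\{\eta\le|t|\le1\}$ and equal to one on $\{2\eta\le|t|\le1-\eta\}$.

Let $\chi_J$ be the multiplier $\chi(k/J)$. Let $\xi$ be a standard Gaussian vector in the space of real trigonometric polynomials with frequencies $|k|\le J$. Put
$$
\theta(\xi):=\sigma\,\alpha\cdot(\chi_J\xi),\qquad \sigma^2:=(1-\eta)\,\frac{2s+d}{d\,\omega_dM}\,J^{-2s-d}.
$$
For large $n$, the frequencies of $\theta$ satisfy $\eta J/2\le|k|\le2J$. In particular, $\int\theta=0$. Consider the closed convex set
$$
\Xi:=\big\{\xi:\ |f_0+L_1\theta|_s\le L,\ \ |g_0+L_2\theta|_s\le L,\ \ \|\theta\|_\infty\le1/\log n\big\}.
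$$
Let $\Pi$ be the Euclidean projection onto $\Xi$, and put $\bar\theta(\xi):=\theta(\Pi\xi)$. The Sobolev constraint and the range of frequencies give
$$
\|\bar\theta\|^2\le C_\eta J^{-2s}. \tag{7}
$$

**Lemma 5.2.** *For large $n$,*
$$
\mathbb P(\xi\notin\Xi)=o(J^{-2s}),\qquad (1-C\eta)\frac{2s+d}d\,J^{-2s}\le\mathbb E\|\theta\|^2\le CJ^{-2s},
$$
*with $C$ independent of $\eta$. For fixed $a_1,a_2>0$,*
$$
\begin{aligned}
&\mathbb E\,\rho\big(f_0+a_1\bar\theta(\xi),\,g_0+a_2\bar\theta(\pm\xi)\big)\\
&\qquad=\rho_0+\Big[\pm\frac{a_1a_2}{FG}-\frac{\rho_0}2\Big(\frac{a_1^2}{F^2}+\frac{a_2^2}{G^2}\Big)\Big]\mathbb E\|\theta\|^2+o(J^{-2s}).
\end{aligned} \tag{8}
$$

*Proof.* We have $\mathbb E|c_m(\theta)|^2=\sigma^2\sum_l|c_l(\alpha)|^2\chi^2((m-l)/J)$ and $(1-\eta)M\le\|\alpha\|^2\le M$. Summing over $m$ gives the bounds on $\mathbb E\|\theta\|^2$. Since $\sum_{|k|\le J}|k|^{2s}\sim d\omega_dJ^{2s+d}/(2s+d)$, the same formula gives $\mathbb E|\theta|_s^2\le1-\eta+o(1)$. Hence
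$$
\mathbb E|f_0+L_1\theta|_s^2\le L^2-\eta L_1^2+o(1).
$$
The map $\xi\mapsto|f_0+L_1\theta|_s$ has Lipschitz constant $O(\sigma J^s)=O(J^{-d/2})$, and the same statements hold for $g_0$. The map $\xi\mapsto\|\theta\|_\infty$ has Lipschitz constant $O(J^{-s})$ and, by Theorem 4.2(i), mean $O(J^{-s}\sqrt{\log J})$. By Theorem 4.1, $\mathbb P(\xi\notin\Xi)$ decays faster than every power of $J$.

We may therefore replace $\bar\theta$ by $\theta$ in (8). Apply (3) at $(f_0,g_0)$. The terms $\langle\theta,f_0\rangle$ and $\langle\theta,g_0\rangle$ have mean zero and variance $O(\sigma^2)=o(J^{-2s})$, while $\mathbb E\|\theta\|^4=O(J^{-4s})$. This proves (8). ∎

The next lemma contains the main step.

**Lemma 5.3.** *Take $J=J_n^0$, and put $f_\xi=f_0+L_1\bar\theta(\xi)$ and $g_\xi=g_0+L_2\bar\theta(\xi)$. For any plug-in estimator, the supremum $R$ of its absolute bias over the pairs $(f_\xi,g_{\pm\xi})$ satisfies*
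$$
R\ge(1-C\eta-o(1))\,b_n,
$$
*with $C$ independent of $\eta$.*

*Proof.* Put $\Phi=\hat f/\|\hat f\|$ and $\Psi=\hat g/\|\hat g\|$. Let $u(\xi)$ and $v(\xi)$ be their means under $f_\xi$ and $g_\xi$. By independence, the estimator has mean $\langle u(\xi),v(\xi')\rangle$ at $(f_\xi,g_{\xi'})$. An index $i$ will denote a coordinate in a fixed orthonormal basis of $L_2$. Since $\Phi$ is a unit vector,
$$
\sum_i\operatorname{Var}_{f_\xi}\Phi_i=1-\|u(\xi)\|^2 .
$$

*Step 1: gradients.* The function $u_i$ is the composition with $\Pi$ of the polynomial
$$
\xi\mapsto\int\Phi_i(x_1,\dots,x_n)\prod_j\big(f_0+L_1\theta(\xi)\big)(x_j)\,dx .
$$
At $\xi\in\Xi$, this polynomial has gradient $L_1\sigma\chi_J(\alpha p_i)$, where
$$
p_i(x)=\sum_{j=1}^n\big(\mathbb E_{f_\xi}[\Phi_i\mid X_j=x]-\mathbb E_{f_\xi}\Phi_i\big).
$$
The Cauchy–Schwarz and Bessel inequalities give the Cramér–Rao bound $\int p_i^2f_\xi\le n\operatorname{Var}_{f_\xi}\Phi_i$. As $\Pi$ is a contraction, $u_i$ is Lipschitz and, almost everywhere,
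$$
\sum_i|\nabla u_i(\xi)|^2\le CL_1^2\,n\sigma^2\,\big(1-\|u(\xi)\|^2\big). \tag{9}
$$
The same holds for $v$, with functions $q_i$ in place of $p_i$.

Let $A_1$ and $A_2$ denote multiplication by $\alpha/\sqrt{f_0}$ and $\alpha/\sqrt{g_0}$. For $\xi,\xi'$ in the interior of $\Xi$,
$$
\nabla u_i(\xi)\cdot\nabla v_i(\xi')=L_1L_2\sigma^2\big\langle\sqrt{f_0}\,p_i,\ A_1\chi_J^2A_2(\sqrt{g_0}\,q_i)\big\rangle .
$$
The commutator of $\chi_J^2$ with multiplication by $e^{2\pi il\cdot x}$ has norm $\sup_k|\chi^2((k+l)/J)-\chi^2(k/J)|$, which tends to zero. By uniform approximation, its commutator with $A_2$ also tends to zero in norm. Since $\|A_1A_2\|\le1$, we get $\|A_1\chi_J^2A_2\|\le1+o(1)$. Moreover, $f_\xi/f_0$ and $g_\xi/g_0$ tend to one uniformly. Therefore
$$
\sum_i|\nabla u_i(\xi)\cdot\nabla v_i(\xi')|\le\tau\sqrt{(1-\|u(\xi)\|^2)(1-\|v(\xi')\|^2)}, \tag{10}
$$
where $\tau=(1+o(1))L_1L_2n\sigma^2$. For almost all other $\xi,\xi'$, the left side is at most $C\tau$ by (9). The definitions of $\sigma$ and $\kappa$, together with (2), give
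$$
\tau\le(1+o(1))\,\frac{2s}d\cdot\frac{b_n}{1-\rho_0+b_n}. \tag{11}
$$

*Step 2: an inequality satisfied by every cosine.* Put $m_\pm=\mathbb E\langle u(\xi),v(\pm\xi)\rangle$. Theorem 4.1, applied to $v_i$ and to $v_i(-\,\cdot)$, gives
$$
m_+-m_-=\int_{-1}^1\sum_i\mathbb E\,\nabla u_i(\xi)\cdot\nabla v_i(\xi_t)\,dt .
$$
Let $x=(\mathbb E\|u\|^2)^{1/2}$ and $y=(\mathbb E\|v\|^2)^{1/2}$. By (10) and the Cauchy–Schwarz inequality, the integrand is at most $\tau\sqrt{(1-x^2)(1-y^2)}+C\tau\,\mathbb P(\xi\notin\Xi)$. Now
$$
\sqrt{(1-x^2)(1-y^2)}\le1-xy\le1-m_+ .
$$
Since $\tau$ is bounded and $b_n\asymp J^{-2s}$, we obtain
$$
m_+-m_-\le2\tau(1-m_+)+o(b_n). \tag{12}
$$

*Step 3: comparison with the true overlaps.* We may assume that $R\le b_n$. Lemma 5.2 gives
$$
m_+-m_-\ge2(1-C\eta)\frac{2s+d}d\,b_n-2R-o(b_n).
$$
We also have $1-m_+\le(1+o(1))(1-\rho_0+b_n)$. If $f_0=g_0$, this holds because $f_\xi=g_\xi$. Otherwise $\rho_0<1$, and it follows from (8). Thus (11) and (12) give $m_+-m_-\le(4s/d)\,b_n+o(b_n)$. Comparing the two bounds proves the lemma. ∎

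We can now give the main result.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. For every $s>0$ and $d\ge1$,*
$$
\mathcal R_n(\mathcal P_n)=(1+o(1))\,L^{\frac{2d}{2s+d}}\Big(\frac{2s\,\omega_d}{(2s+d)\,n}\Big)^{\frac{2s}{2s+d}} .
$$
*This risk is attained by the kernel (1) with bandwidth $1/J_n$. In contrast, the maximal risk of $\check\rho$ over $\mathcal P_n$ is $o(r_n)$.*

*Proof.* Apply Lemma 5.1 with $\beta=r_n$. We have $V_{J_n}\sim r_n$, $nr_n\to\infty$ and $\delta_n/n=o(r_n^2)$, so the risk is at most $(1+o(1))r_n$.

For the lower bound, apply Lemma 5.3 with $f_0=g_0=1$. Its pairs satisfy $1-\rho(f,g)\le\|f-g\|^2/2=O(r_n)$ by (7), so they lie in $\mathcal P_n$ for large $n$. The mean absolute error is at least the absolute bias. Let $n\to\infty$ and then $\eta\to0$. The last assertion follows from (6). ∎

**Example 5.1.** For $d=s=1$, the optimal kernel is the rescaled and periodized form of $K(x)=\mathrm J_1(2\pi x)/(2x)$, where $\mathrm J_1$ is the Bessel function. Its risk is asymptotic to $(4L/(3n))^{2/3}$. Its Fourier transform is the semicircle $(1-t^2)_+^{1/2}$, whereas Pinsker's filter is the triangle $(1-|t|)_+$.

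The optimal kernel takes negative values, but the constant does not depend on allowing this.

**Corollary 5.1.** *The value of $\mathcal R_n(\mathcal P_n)$ is asymptotically unchanged if $\hat f$ and $\hat g$ are required to be probability densities.*

*Proof.* Write $f_n=f_{n,J_n}$, and choose $a>0$ with $n^{4a}r_n\to0$. Lemma 4.1(ii) and the bias bound give $\mathbb E\|f_n-f\|^4\le Cr_n^2$. Thus $\|f_n-f\|\le n^{-a}$ outside an event of probability $o(r_n)$.

Let $\varphi_k=\prod_j(1-|k_j|/q)_+$ be the Fejér multiplier with $q=\lceil n^{a/d}\rceil$. Fix an integer $N>J_n$. Let $I$ be a linear isometry that sends the real trigonometric basis with $|k|\le J_n$ to distinct functions $\sqrt2\cos(2\pi3^jNx_1)$. Then
$$
Tz:=\varphi z+I\big((1-\varphi^2)^{1/2}z\big)
$$
preserves inner products and integrals on the span of that basis.

Suppose that $\|f_n-f\|\le n^{-a}$. The Fejér kernel is nonnegative, so $\varphi f_n\ge c_*-(2q+1)^{d/2}n^{-a}\ge c_*/2$. Since $1-\varphi_k^2\le\min(1,C|k|/q)$, the second summand $\zeta$ of $Tf_n$ has norm at most $n^{-a'}$ for some $a'>0$. By Theorem 4.2(ii) with $p$ large, the negative part of $Tf_n$ has squared norm at most
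$$
\int\zeta^2\,\mathbf 1\{|\zeta|>c_*/2\}\le C_p\|\zeta\|^p\le n^{-2}.
$$
The same holds for $g_n$. The normalized positive parts of $Tf_n$ and $Tg_n$ are therefore densities whose cosine is $\rho(f_n,g_n)+O(1/n)$, outside an event of probability $o(r_n)$. ∎

The bandwidth $1/J_n$ depends on $L$. To remove this dependence, we choose the bandwidth at which the estimate has the right norm. The idea of cancelling the smoothing bias of $\int f^2$ against the diagonal term is due to Jones and Sheather [13].

Let $\mathcal J$ be the geometric grid of ratio $1+1/\log n$ that runs from $n^{1/(2s+d)}/\log n$ up to $n^{1/(2s+d)}\log n$. Put
$$
\hat J_f:=\min\{J\in\mathcal J:\ \|f_{n,J}\|^2\ge N_f\},
$$
with $\hat J_f=\max\mathcal J$ if the set is empty. Define $\hat J_g$ from the second sample in the same way.

**Theorem 5.2.**

(i) *If $s<d/2$, then for every $L$ the maximal risk of $\rho(f_{n,\hat J_f},g_{n,\hat J_g})$ over $\mathcal F(L)^2$ is $(1+o(1))\,r_n(L)$.*

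(ii) *If $s>d/2$, then every sequence of plug-in estimators that does not depend on $L$ satisfies*
$$
\sup_{L\ge1}\ \limsup_{n\to\infty}\ \frac1{r_n(L)}\sup_{\mathcal P_n(L)}\mathbb E|\rho(\hat f,\hat g)-\rho(f,g)|=\infty .
$$

*Proof.* (i) For $J,J'\in\mathcal J$, consider the deviations of $\langle f_{n,J},g_{n,J'}\rangle$, $\|f_{n,J}\|^2$ and $\|g_{n,J}\|^2$ from their deterministic parts in Lemma 4.1(i). Let $\mathcal E$ be the largest absolute value among these deviations, $N_f-\|f\|^2$ and $N_g-\|g\|^2$.

The grid has $O(\log^2n)$ points, so $\mathbb E\mathcal E^2\le C\gamma_n^2\log^4n$. Since $s<d/2$, we have $\gamma_n\le Cn^{-3a}r_n$ for some $a>0$. For any grid bandwidths, the error is at most $C(\mathcal E+r_n\log^dn)$. Hence the event $\mathcal E>n^{-a}r_n$ contributes $o(r_n)$ to the risk, and we work on its complement.

For fixed $\eta>0$, grid points $J\ge(1+\eta)J_n$ satisfy $V_J-B_J(f,f)>2\mathcal E$ when $n$ is large. So $J:=\hat J_f$ satisfies
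$$
J\le(1+o(1))J_n,\qquad B_J(f,f)\le V_J+2\mathcal E .
$$
If $J$ is the first grid point, then $V_J=o(r_n)$. Otherwise its predecessor $J^-$ satisfies
$$
V_{J^-}\le B_{J^-}(f,f)+2\mathcal E\le(J/J^-)^{2s}B_J(f,f)+2\mathcal E .
$$
In both cases $V_J-B_J(f,f)=o(r_n)$. Thus $\|f_{n,\hat J_f}\|^2=\|f\|^2+o(r_n)$, and likewise for $g$.

By symmetry, assume that $J\le J':=\hat J_g$. The filter $\mu=\lambda^J\lambda^{J'}$ satisfies $0\le1-\mu\le1-(\lambda^J)^2$. Therefore
$$
B_\mu(f,g)^2\le B_J(f,f)B_J(g,g)\le(1+o(1))\frac{\kappa L^2J^{d-2s}}n+o(r_n^2)\le(1+o(1))\,r_n^2,
$$
where the last step uses $d>2s$. Now (3) gives the upper bound, and Theorem 5.1 gives the lower bound.

(ii) Suppose that the supremum is less than some $Q<\infty$. Put $r=r_n(1)$ and $\beta=2d/(2s+d)<1$, so that $r_n(\Lambda)=\Lambda^\beta r$.

Use the prior above with $f_0=g_0=\alpha=1$, $L=1$ and a fixed small $\eta$. Take $J=D(n/\kappa)^{1/(2s+d)}$ with $D$ fixed, and put $t=J^{-2s}=D^{-2s}r$. Fix $\Lambda\ge1$. Let $u(\xi)$ be the mean of $\Phi$ under $1+\bar\theta(\xi)$, and let $v(\xi)$ be the mean of $\Psi$ under $1+\Lambda\bar\theta(\xi)$. The following bounds hold for large $n$, with constants independent of $Q,D,\Lambda$.

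The pair $(1+\bar\theta,1+\bar\theta)\in\mathcal P_n(1)$ shows that $\|u\|\ge1-Qr$. By (9) and Theorem 4.1,
$$
\mathbb E\|u-\mathbb Eu\|^2\le Cn\sigma^2Qr\le CQD^{-d}t .
$$
The pair $(1,1+\Lambda\bar\theta)\in\mathcal P_n(\Lambda)$ and (7) show that
$$
\|v(\xi)-u(0)\|^2\le2-2\langle u(0),v(\xi)\rangle\le C\Lambda^2t+2Q\Lambda^\beta r .
$$
Finally, the pairs $(1+\bar\theta(\xi),1+\Lambda\bar\theta(\pm\xi))\in\mathcal P_n(\Lambda)$ and (8) give
$$
c\Lambda t-2Q\Lambda^\beta r\le\mathbb E\langle u(\xi)-\mathbb Eu,\ v(\xi)-v(-\xi)\rangle\le C\sqrt{QD^{-d}t}\,\sqrt{\Lambda^2t+Q\Lambda^\beta r}.
$$
Divide by $\Lambda t$, which removes $n$ from the outer inequality, and let $\Lambda\to\infty$. Since $\beta<1$, we get $c\le C\sqrt{QD^{-d}}$. This is false for large $D$. ∎

The case $s=d/2$ and adaptation to $s$ are not settled here.

The least favourable pairs in Theorem 5.1 are nearly equal. The next result shows that, for rough densities, the plug-in principle loses accuracy near every pair.

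**Theorem 5.3.** *Let Assumptions 3.1 and 3.3 hold. Suppose that either $f_0=g_0$ and $s<d/2$, or $f_0\ne g_0$ and $s<d/4$. Then*
$$
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \big|\mathcal R_n(\mathcal N_\varepsilon)/b_n-1\big|=0 .
$$
*In the first case $b_n=r_n(L_1)/\|f_0\|^2$. In the second case*
$$
b_n\sim\frac{L_1L_2}{\|f_0\|\|g_0\|}\left(\frac{\kappa\int\sqrt{f_0g_0}}{n\,\|f_0\|\|g_0\|\,(1-\rho_0)}\right)^{2s/d}.
$$
*In both cases $\gamma_n=o(b_n)$.*

*Proof.* The assertions about $b_n$ follow from (2), and the lower bound follows from Lemma 5.3.

For the upper bound, fix $\eta>0$. We can choose $q$ such that, for all small $\varepsilon$ and all $(f,g)\in\mathcal N_\varepsilon$,
$$
\sum_{|k|>q}|k|^{2s}|c_k(f)|^2\le L_1^2+\eta,\qquad \sum_{|k|>q}|k|^{2s}|c_k(g)|^2\le L_2^2+\eta .
$$
Let $\lambda$ equal one for $|k|\le q$ and $\lambda^J$ elsewhere, and put $\mu=\lambda^2$. Then $V_\mu\sim\kappa J^d/n$ and $B_\mu(f,f)\le(L_1^2+\eta)J^{-2s}$, and likewise for $g$. If $f_0=g_0$, Lemma 5.1 with $J=J_n^0$ gives a risk of at most $(1+C\eta+C\varepsilon+o(1))b_n$.

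Now let $f_0\ne g_0$, and take $J=(1-\eta)J_n^0$. Then $V_\mu=O(1)$. By Lemma 4.1, (3) and (5), the statistic $T=S_\mu/\sqrt{N_fN_g}$ has risk at most $(1+C\eta+C\varepsilon+o(1))b_n$. It remains to write $T$ as a cosine. Put
$$
x=\frac{f_{n,\lambda}}{\sqrt{N_f}}-\frac{f_0}F,\quad y=\frac{g_{n,\lambda}}{\sqrt{N_g}}-\frac{g_0}G,\quad a=\frac{\langle x,g_0\rangle}G,\quad a'=\frac{\langle f_0,y\rangle}F,\quad w=\Big(\frac{g_0}{f_0}\Big)^{1/4}.
$$
Thus $T=\rho_0+a+a'+\langle wx,y/w\rangle$.

The probability densities $H_\lambda^2/(nV_\mu)$ form an approximate identity, since each of their Fourier coefficients tends to one. Also, $\int w^2f_0=\int w^{-2}g_0=M$ and $\|\lambda f-f_0\|\le\varepsilon+o(1)$. By Lemma 4.1(ii), (5) and Chebyshev's inequality, outside an event of probability $O(\gamma_n^2)$,
$$
|a|,|a'|\le C\varepsilon,\qquad \|wx\|^2\le\frac{MV_\mu}{F^2}+C\varepsilon,\qquad \|y/w\|^2\le\frac{MV_\mu}{G^2}+C\varepsilon. \tag{13}
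$$
Identify $L_2$ isometrically with $\mathbb R^5\oplus L_2$, and set
$$
\begin{aligned}
\hat f&=\big(\sqrt{\rho_0},\ a/\sqrt\varepsilon,\ \sqrt\varepsilon,\ p,\ 0,\ \sqrt{F/G}\,wx\big),\\
\hat g&=\big(\sqrt{\rho_0},\ \sqrt\varepsilon,\ a'/\sqrt\varepsilon,\ 0,\ p',\ \sqrt{G/F}\,y/w\big).
\end{aligned}
$$
Here $p,p'\ge0$ make the norms equal to one when this is possible, and are zero otherwise. Each vector depends on one sample only, and $\langle\hat f,\hat g\rangle=T$.

On the event (13), equation (2) shows that the squared norms before $p$ and $p'$ are added are at most
$$
\rho_0+\frac{MV_\mu}{FG}+C\varepsilon\le1-\frac\eta2(1-\rho_0)+C\varepsilon<1
$$
for small $\varepsilon$ and large $n$. Hence $\rho(\hat f,\hat g)=T$ outside an event of probability $o(b_n)$. Let $n\to\infty$, $\varepsilon\to0$ and $\eta\to0$, in this order. ∎

**Remark 5.1.** The last construction is not meant to estimate $f$ and $g$. It shows that the lower bound cannot be improved within the class of all plug-in rules. When $s$ is at or above the thresholds in Theorem 5.3, the same constructions have risk $O(n^{-1/2})$.

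## 6. Results for the MacArthur–Levins measure

The measure $\Delta(f,g)$ involves only one norm, so the unit-vector constraint disappears. It returns when $\Delta(g,f)$ is also required, as in a two-species competition model. For that problem we use the loss
$$
\ell:=\max\Big\{\Big|\frac{\Delta(\hat f,\hat g)}{\Delta(f,g)}-1\Big|,\ \Big|\frac{\Delta(\hat g,\hat f)}{\Delta(g,f)}-1\Big|\Big\}.
$$

**Theorem 6.1.** *Let Assumption 3.1 hold.*

(i) *There are $\hat f,\hat g$ with $\sup_{\mathcal F^2}\mathbb E|\Delta(\hat f,\hat g)-\Delta(f,g)|\le C\gamma_n$.*

(ii) *Under the conditions of Theorem 5.3,*
$$
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \Big|\frac{\rho_0}{b_n}\,\inf_{\hat f,\hat g}\ \sup_{\mathcal N_\varepsilon}\mathbb E\,\ell-1\Big|=0 .
$$

(iii) *If the same rule is applied to both samples, as in [1], then*
$$
\sup_{\mathcal F^2}\mathbb E|\Delta(\hat f,\hat g)-\Delta(f,g)|\ge\big(\tfrac12-o(1)\big)r_n .
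$$

*Proof.* (i) Take $\hat f=N_ff_{n,\pi}/\|f_{n,\pi}\|^2$ and $\hat g=g_{n,\pi}$. Then $\Delta(\hat f,\hat g)=S_\pi/N_f$, and (5) applies.

(ii) The two ratios in $\ell$ have the same sign as $\rho(\hat f,\hat g)/\rho(f,g)$, and their product is its square. It therefore lies between them, so
$$
\ell\ge|\rho(\hat f,\hat g)-\rho(f,g)|/\rho(f,g). \tag{14}
$$
Theorem 5.3 now gives the lower bound.

For the upper bound, rescale the estimators of Theorem 5.3 to have squared norms $N_f$ and $N_g$. Their cosine $\hat\rho$ is unchanged, and the two coefficients become $\hat\rho\sqrt{N_g/N_f}$ and $\hat\rho\sqrt{N_f/N_g}$. By (5), $\mathbb E\ell\le\mathbb E|\hat\rho-\rho|/\rho+C\gamma_n$, and $\gamma_n=o(b_n)$.

(iii) With a common rule, the risk of $\Delta(\hat g,\hat f)$ at $(f,g)$ equals the risk of $\Delta(\hat f,\hat g)$ at $(g,f)$. On the pairs of Lemma 5.3 with $f_0=g_0=1$, both true coefficients tend to one uniformly. So on those pairs $\mathbb E\ell$ is at most $2+o(1)$ times the supremum in (iii). Combine (14) with Lemma 5.3, and let $\eta\to0$. ∎

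## References

[1] T. Alodat, M. T. Alodat, D. Omari, Nonparametric asymptotic distributions of Pianka's and MacArthur-Levins measures, arXiv:2011.12156.

[2] E. R. Pianka, Niche overlap and diffuse competition, Proc. Natl. Acad. Sci. USA 71 (1974).

[3] R. MacArthur, R. Levins, The limiting similarity, convergence, and divergence of coexisting species, Amer. Naturalist 101 (1967).

[4] P. J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā A 50 (1988).

[5] B. Laurent, Efficient estimation of integral functionals of a density, Ann. Statist. 24 (1996).

[6] E. Giné, R. Nickl, A simple adaptive estimator of the integrated square of a density, Bernoulli 14 (2008).

[7] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman, On estimating $L_2^2$ divergence, arXiv:1410.8372.

[8] S. Singh, B. K. Sriperumbudur, B. Póczos, Minimax estimation of quadratic Fourier functionals, arXiv:1803.11451.

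[9] P. J. Bickel, Y. Ritov, Nonparametric estimators which can be "plugged-in", Ann. Statist. 31 (2003).

[10] S. McGrath, R. Mukherjee, Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional, arXiv:2212.14857.

[11] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Problems Inform. Transmission 16 (1980).

[12] S. Yu. Efroimovich, Nonparametric estimation of a density of unknown smoothness, Theory Probab. Appl. 30 (1986).

[13] M. C. Jones, S. J. Sheather, Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives, Statist. Probab. Lett. 11 (1991).

[14] A. Derumigny, J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, arXiv:2006.00278.

[15] H. S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. 28 (1975).

[16] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, Communication complexity of estimating correlations, arXiv:1901.09100.

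[17] S. G. Bobkov, F. Götze, C. Houdré, On Gaussian and Bernoulli covariance representations, Bernoulli 7 (2001).

[18] J.-P. Kahane, Some Random Series of Functions, 2nd ed., Cambridge University Press, 1985.

[19] A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge University Press, 1959.
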